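# Faithful Scoring Rules: When One Joint Loss Can Keep the Marginals Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate predictive models are often trained in two stages, marginals first and dependence second, because a joint loss lets a misspecified dependence model distort the marginals. We ask whether a better loss can avoid this. Call a scoring rule *faithful* if replacing the predicted marginals by the true ones, with the predicted copula held fixed, never increases the expected score. We study scores with finite expectations, over smooth classes of marginals that contain the finite Gaussian mixtures. A family of absolutely continuous bivariate copulas admits a faithful strictly proper score if and only if it is totally ordered by concordance. In every dimension, separation by order thresholds is sufficient. For absolutely continuous copulas it is also necessary, apart from members that have one of countably many exceptional bivariate margins. Gaussian copulas therefore admit such a score, while Student copulas with free degrees of freedom do not. A faithful proper score on all copulas with densities bounded above and below cannot distinguish any two of them at Gaussian mixture marginals. For Gaussian marginals we give a closed form faithful score that allows singular correlation matrices and costs $\mathcal O(d\log d)$ for circulant ones.

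## 1 INTRODUCTION

A multivariate forecast consists of marginal distributions and a dependence structure. In high dimensions the marginals can be modeled flexibly, whereas the dependence model must be restricted and is usually wrong. Practitioners therefore fit the marginals first and keep them fixed. This is standard in copula estimation [3] and ensemble post-processing [4], and it is increasingly used in neural forecasting [5, 23].

A recent example is SCORE, by Bülte et al. [1]. It learns Gaussian marginals with the continuous ranked probability score, freezes them, and fits a circulant correlation matrix with a Gaussian kernel score. Its authors give three reasons for staging. Their joint score would trade marginal accuracy for a better overall fit, its fast closed form is lost when the scales differ, and their standardized loss degenerates when the scales are trained with it.

These reasons concern particular losses. They leave open whether *some* strictly proper scoring rule has the guarantee of the staged fit. Such a rule would allow end-to-end training, and model selection by a single number, without ever rewarding wrong marginals. The closest result we know, by Fissler and Hoga [7], gives the marginals priority by using a pair of scores ordered lexicographically.

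We show that the existence of a single such score depends on how the candidate copulas are ordered. The necessary conditions assume no continuity, differentiability or functional form of the score.

**Contributions.** Items 1 and 2 hold in the setting of Assumption 2.1, which asks for smooth, flexible marginals and finite expected scores.

*1.* We characterize the families of absolutely continuous copulas that admit a faithful strictly proper score. The characterization is exact for $d=2$, exact for pairs of copulas in every dimension, and exact in general up to countably many exceptional bivariate margins (Theorem 3.2, Corollary 3.3).

*2.* We show that on the copulas with densities bounded above and below, every proper score that detects dependence at Gaussian mixture marginals sometimes rewards wrong marginals (Theorem 3.4). For crossing bivariate copulas and bounded scores that are Lipschitz in the observation, we determine the order of the smallest possible reward (Theorem 3.5).

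*3.* For Gaussian marginals we give an explicit faithful score, to which none of the three reasons for staging in [1] applies (Proposition 3.6).

## 2 BACKGROUND

### 2.1 Marginals and copulas

Let $d\ge2$. For marginals $F=(F_1,\dots,F_d)$ and a copula $C$, write $C(F)$ for the law with distribution function $C(F(x))=C(F_1(x_1),\dots,F_d(x_d))$. A model consists of a class $\mathcal F$ of univariate laws and a family $\mathcal C$ of copulas. Its predictions are the laws $C(F)$ with $C\in\mathcal C$ and $F\in\mathcal F^d$.

For $A\subseteq\{1,\dots,d\}$, let $C_A$ be the margin of $C$ on the coordinates in $A$. We order functions pointwise and write $M<M'$ if $M\le M'$ and $M\ne M'$. For bivariate copulas this is the concordance order [8]. Two functions *cross* if their difference takes both signs.

Let $\mathcal G$ be the class of finite mixtures of nondegenerate univariate Gaussians. Let $\mathcal F_{\rm sm}$ be the class of laws with finite mean and a density $f\in C^2(\mathbb R)$ such that $f,f',f''$ are bounded, $f'\in L^2$, and $f(x)\ge e^{-K(1+x^2)}$ for some $K$. This class is convex. It contains $\mathcal G$, the logistic laws, and the Student laws with finite mean.

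**Assumption 2.1 (Model).** We have $\mathcal G\subseteq\mathcal F\subseteq\mathcal F_{\rm sm}$. For every prediction $P$, the score $S(P,\cdot)$ is integrable under every law with marginals in $\mathcal F$.

The assumption is in force everywhere except in Section 3.4, which treats Gaussian marginals.

### 2.2 Proper and faithful scores

Write $S(P,Q)=\mathbb E_{Y\sim Q}S(P,Y)$ and $D(P,Q)=S(P,Q)-S(Q,Q)$. The score is *proper* if $D(P,Q)\ge0$ for all $P,Q$ in the model, and *strictly proper* if equality forces $P=Q$ [2].

**Definition 2.2 (Faithfulness).** A score is *faithful* if
$$
S\big(C(G),Q\big)\le S\big(C(F),Q\big)\tag{1}
$$
for all $C\in\mathcal C$, all $F,G\in\mathcal F^d$ and every law $Q$ with marginals $G$. It is *strictly faithful* if equality forces $F=G$. The *distortion gain* $\eta(S)\ge0$ is the supremum of the left side of (1) minus the right side.

The copula of $Q$ need not belong to $\mathcal C$. Minimizing the expectation of a strictly faithful score thus returns the true marginals however badly the copula is misspecified. Applied at each input, this is the population guarantee of a staged fit. We borrow the word "faithful" from Stirn et al. [6], who use it for variance models that do not harm the estimate of the mean.

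## 3 METHODOLOGY

### 3.1 The Structure of a Faithful Score

Faithfulness severely limits how a score can use the predicted marginals.

**Lemma 3.1 (Separation).** *Let $S$ be faithful. There are functions $g_C$ and $s_i$ such that, for all $C\in\mathcal C$ and $F\in\mathcal G^d$,*
$$
S\big(C(F),y\big)=g_C(y)+\sum_{i=1}^d s_i(C,F,y_i)\qquad\text{for almost every }y .
$$

The proof is in Appendix A.1. The only term that couples the coordinates of $y$ cannot depend on $F$. One function $g_{C'}-g_C$ must therefore tell $C$ from $C'$, with the correct sign, under all marginals at once. This is where order enters.

### 3.2 Existence of Faithful Scores

A *threshold* on $A$ is a function $M:[0,1]^A\to[0,1]$, 1-Lipschitz in each variable, such that every $C\in\mathcal C$ satisfies $C_A\le M$ or $C_A\ge M$. It *separates* $C$ and $C'$ if $C_A<M<C'_A$ or $C'_A<M<C_A$.

**Theorem 3.2 (Order characterization).**

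*(i) If every two distinct members of $\mathcal C$ are separated by a threshold, then a strictly faithful, strictly proper score exists. The copulas may be singular.*

*Conversely, suppose that the members of $\mathcal C$ are absolutely continuous and that a faithful, strictly proper score exists. Then:*

*(ii) For all distinct $C,C'\in\mathcal C$ there is a set $A$ with $C_A<C'_A$ or $C'_A<C_A$.*

*(iii) There is a countable set $\mathcal N$ of functions on $[0,1]^2$ such that any two distinct members with no bivariate margin in $\mathcal N$ are separated by a threshold on a pair of coordinates.*

Part (i) is proved in Appendix B, and parts (ii) and (iii) in Appendix A.3. The construction asks, for each threshold, on which side the true copula lies. The payoff for this question depends on the marginals. We replace it by its tangent at the predicted marginals and add a marginal score whose curvature exceeds the error of the tangent.

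Suppose that the margins $\{C_A:C\in\mathcal C\}$ are totally ordered and $C_A<C'_A$. If another of these margins lies strictly between the two, it is a separating threshold. Otherwise $(C_A+C'_A)/2$ is one. Parts (i) and (ii) therefore give two exact criteria.

**Corollary 3.3 (Exact criteria).** *Let the members of $\mathcal C$ be absolutely continuous.*

*(i) For $d=2$, a faithful strictly proper score exists if and only if $\mathcal C$ is totally ordered by concordance.*

*(ii) For any $d$ and a family of two copulas $C\neq C'$, one exists if and only if $C_A<C'_A$ or $C'_A<C_A$ for some $A$.*

**Remark 3.1 (The exceptions are needed).** The trivariate copulas $u_1u_2u_3\big(1+\theta\prod_i(1-u_i)\big)$, $|\theta|\le1$, are totally ordered, so Theorem 3.2(i) applies. All their bivariate margins equal the independence copula, which must therefore belong to $\mathcal N$.

### 3.3 The Price of a Joint Fit

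General-purpose scores are used on much larger families. Let $\mathcal C_b$ be the family of all copulas whose density is bounded above and bounded away from zero.

**Theorem 3.4 (Impossibility).**

*(i) If $S$ is proper and faithful on $\mathcal C_b$, then $D\big(C'(F),C(F)\big)=0$ for all $C,C'\in\mathcal C_b$ and $F\in\mathcal G^d$.*

*(ii) If $\mathcal C$ contains two absolutely continuous copulas, no faithful strictly proper score has a divergence that is invariant under all maps $y\mapsto\sigma y+t$ with $\sigma>0$, $t\in\mathbb R^d$.*

The proof is in Appendix A.4. Taking $\mathcal F=\mathcal G$, part (i) applies to the log, energy, Gaussian kernel and variogram scores. For each of them, correcting the marginals of some forecast makes its expected score strictly worse. Adding a proper marginal score, with any finite weight, does not change this. Part (ii) identifies something a staged fit can do that no single score can: it keeps the marginals exact while assessing dependence in a way that is free of units.

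A large weight on the marginals does reduce the distortion, at the cost of sensitivity to the copula. The next result shows that this trade-off cannot be improved in order. Let $d=2$ and let $\kappa$ be the standard Gaussian measure on $\mathbb R^2$. Call $S$ *$\delta$-sensitive* if
$$
D\big(C'(F),C(F)\big)\ge\delta\int\big(C(F(x))-C'(F(x))\big)^2\,d\kappa(x)
$$
for all $C,C'\in\mathcal C$ and $F\in\mathcal F^2$.

**Theorem 3.5 (Optimal distortion).** *Let $d=2$ and let $\mathcal C$ contain two crossing copulas. There is $c>0$, depending only on these two, such that for $0<\delta\le\frac12$,*
$$
c\,\delta^2\le\inf_S\eta(S)\le8\,\delta^2 .
$$
*The infimum is over proper, $\delta$-sensitive scores with values in $[0,1]$ that are Lipschitz in $y$ uniformly over predictions.*

The proof is in Appendix C.

### 3.4 A Closed Form for Gaussian Predictions

We return to the setting of [1]. A prediction has mean $\mu\in\mathbb R^d$, standard deviations $\sigma\in[0,\infty)^d$ and a correlation matrix $R$. Put $r=y-\mu$, $a_i=\sqrt{\pi/2}\,|r_i|$ and $W_{ij}=R_{ij}^2$. Define
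$$
S_\circ(\mu,\sigma,R;y)=\frac{\sigma^\top W(2a-\sigma)-2\,r^\top Rr}{d^2}+\frac{9\|r\|^2+2\|\sigma\|^2-4\,\sigma^\top a}{d}.\tag{2}
$$

**Proposition 3.6 (Population optimum).** *Let $Q$ have Gaussian marginals with means $\mu^*$ and positive standard deviations $\sigma^*$. Let its copula be arbitrary, and let $R^*$ be its correlation matrix. Then*
$$
\mathbb E_QS_\circ=c_Q+\frac1{d^2}\sum_{i,j}\sigma_i^*\sigma_j^*\,(R_{ij}-R^*_{ij})^2+\Gamma(\mu,\sigma,R),
$$
*where $c_Q$ depends only on $Q$, $\Gamma(\mu^*,\sigma^*,R)=0$ for every $R$, and*
$$
\Gamma(\mu,\sigma,R)\ge\frac{\|\mu-\mu^*\|^2+\|\sigma-\sigma^*\|^2}{4d}.
$$

The proof is in Appendix D. Thus $S_\circ$ is strictly faithful, and it is strictly proper on the Gaussians with positive marginal variances. Over any class of correlation matrices, a joint minimizer has the true marginals, and its correlation is a weighted Frobenius projection of $R^*$.

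If $R$ is circulant then so is $W$, and (2) costs $\mathcal O(d\log d)$ by the fast Fourier transform, whatever the scales. The score is continuous and piecewise polynomial. It is therefore Lipschitz on bounded sets, including at singular $R$ and at $\sigma_i=0$.

## 4 EXAMPLES

Table 1 applies Theorem 3.2 to common dependence models in any dimension $d\ge2$.

*Table 1: Existence of a faithful strictly proper score under Assumption 2.1.*

| Copula family | Exists | Reason |
|---|---|---|
| Gaussian, including singular correlations | yes | ordered bivariate margins [9] |
| Student, fixed degrees of freedom | yes | ordered bivariate margins [10] |
| Clayton, Frank or Gumbel, each on its own | yes | ordered bivariate margins [8] |
| Student, free degrees of freedom | no | reflection |
| Copulas of two-component Gaussian mixtures | no | reflection |
| Clayton and Gumbel together | no | opposite tails |

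**Positive cases.** In the first three rows the bivariate margins are totally ordered and determine the copula. Any two members are thus separated by a threshold. The same holds for subfamilies, such as circulant or low-rank-plus-diagonal Gaussian models.

**Negative cases.** If two copulas cross on every pair of coordinates, they cross on every larger set, so Theorem 3.2(ii) excludes a score.

Suppose two distinct bivariate copulas are invariant under $U_1\mapsto1-U_1$. Their difference satisfies $\Delta(1-u_1,u_2)=-\Delta(u_1,u_2)$, so they cross. This applies to uncorrelated Student copulas with different degrees of freedom, which are distinct because their tail dependence coefficients differ [11]. It also applies to independence and the copula of $\frac12N(0,I)+\frac12N(0,4I)$.

Finally, take a Clayton and a Gumbel copula with positive dependence. Only the first has lower tail dependence, and only the second has upper tail dependence [8]. Their difference on the diagonal thus has opposite signs near $0$ and near $1$.

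## 5 RELATED WORK

Fissler and Hoga [7] prove that copulas are generally not elicitable on their own, and they elicit marginals and copula together with a lexicographic pair of scores. Their negative result concerns scores that receive no marginal forecast. Ours concerns scores that receive the whole prediction, for which strict propriety is easy and faithfulness is the obstacle. Theorem 3.2 describes when one real-valued score can protect the marginals as their pair does.

For the log score, Prokhorov and Schmidt [12] study which misspecified copulas leave marginal parameters consistently estimated. They fix the loss, whereas we range over all losses. Fissler and Ziegel [13] show that, under regularity conditions, componentwise order-sensitivity forces additively separable scores for finite-dimensional functionals. Faithfulness is a weaker, one-sided requirement. Scores designed to emphasize dependence are studied in [15, 16, 24]. We are not aware of an earlier characterization of faithful scores.

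Our proofs use several classical ideas. Tangents of convex functionals give proper scores [17, 2], and scores can be assembled from threshold questions [18]. Adding a convex term to control curvature is the device behind differences of convex functions [19], and a related compensation appears in the joint elicitation of quantile and expected shortfall [14]. The link between concordance and mixed differences is classical [20]. Inequality (4) below is the monotonicity condition of mechanism design [21], and our impossibility results are similar in spirit to the limits of ex post implementation [22].

## 6 CONCLUSION

With flexible marginals, whether one strictly proper score can keep the marginals exact is a question about the order structure of the dependence model. For Gaussian copulas it can, and with Gaussian marginals and circulant correlations the loss has near-linear cost. For absolutely continuous families in which two members cross on every pair of coordinates, it cannot. Staging then provides a guarantee that no choice of joint score reproduces.

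**Limitations and future work.** Our results concern expected scores, and we have not tested (2) in experiments. Unlike the Gaussian kernel score, (2) is not globally Lipschitz. The score in Appendix B establishes existence and is not tuned for computation. For $d\ge3$, the sufficient and necessary conditions leave a gap for members with exceptional bivariate margins. Finally, the impossibility results use Gaussian mixture marginals, and they do not exclude faithful scores for narrower parametric classes of marginals.

# Appendix

## A Necessary conditions

This appendix uses only marginals in $\mathcal G$. We write $\partial_A=\prod_{i\in A}\partial_i$ and let $\Phi$ be the standard normal distribution function. A function is *additive* if it equals $\sum_ih_i(y_i)$ almost everywhere. We need two elementary facts.

First, a locally integrable $h$ with $\partial_i\partial_jh=0$ in the sense of distributions, for all $i\ne j$, is additive. Its mollifications are additive, so they satisfy $h=\sum_iT_ih-(d-1)Th$. Here $T_i$ averages all coordinates except the $i$-th over $[0,1]$, and $T$ averages all of them. This identity passes to the limit in $L^1_{\rm loc}$.

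Second, if an additive function is integrable under $\bigotimes_iF_i$, each summand is $F_i$-integrable by Fubini's theorem. The function then has the same expectation under all absolutely continuous laws with marginals $F$.

### A.1 Proof of Lemma 3.1

We begin with a quantitative statement that is used again in Appendix C.

**Lemma A.1 (Changing the marginals).** *Let $P_0,P_1$ be laws with marginals $F^0,F^1\in\mathcal G^d$. Let $\nu$ be a signed measure with zero univariate marginals such that $P_0\pm\nu\ge0$ and $P_1\pm\nu\ge0$. Fix $C\in\mathcal C$, and put $F^t=(1-t)F^0+tF^1$ and $s_t=S(C(F^t),\cdot)$. Then for every integer $n\ge1$,*
$$
2\Big|\int(s_1-s_0)\,d\nu\Big|\le\frac1n\int(s_1-s_0)\,d(P_0-P_1)+2n\,\eta(S).\tag{3}
$$

*Proof.* Write $\eta=\eta(S)$ and $P_t=(1-t)P_0+tP_1$. Both $P_t+\nu$ and $P_t-\nu$ are laws with marginals $F^t$. Hence $\int(s_{t'}-s_t)\,d(P_t\pm\nu)\ge-\eta$, that is,
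$$
\Big|\int(s_{t'}-s_t)\,d\nu\Big|\le\int(s_{t'}-s_t)\,dP_t+\eta .
$$
Adding the same inequality with $t$ and $t'$ exchanged gives
$$
2\Big|\int(s_{t'}-s_t)\,d\nu\Big|\le(t'-t)\int(s_{t'}-s_t)\,d(P_0-P_1)+2\eta .
$$
Sum over $t=k/n$ and $t'=(k+1)/n$. The integrals on the right telescope. ∎

*Proof of Lemma 3.1.* Put $F^0=(\Phi,\dots,\Phi)$, $F^1=F$ and $g_C=S(C(F^0),\cdot)$. Let $P_0,P_1$ be the product laws with these marginals. Their densities are continuous and positive, so the scores are locally integrable.

Let $\chi$ be smooth with compact support and let $i\ne j$. The measure $\nu=\varepsilon\,\partial_i\partial_j\chi(y)\,dy$ has zero univariate marginals, and it satisfies the hypotheses of Lemma A.1 for small $\varepsilon>0$. Since $\eta(S)=0$, letting $n\to\infty$ in (3) gives $\int(s_1-s_0)\,\partial_i\partial_j\chi\,dy=0$. Hence $s_1-s_0$ is additive. ∎

### A.2 Monotonicity

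Let $S$ be proper and faithful, and let $C,C'\in\mathcal C$ be absolutely continuous. Put $\nu_F=C(F)-C'(F)$ and $h=g_{C'}-g_C$. The additive terms of Lemma 3.1 integrate to zero against $\nu_F$. Thus, for all $F\in\mathcal G^d$,
$$
\int h\,d\nu_F=D\big(C'(F),C(F)\big)+D\big(C(F),C'(F)\big)=:J(F)\ge0 .\tag{4}
$$

Fix a smooth, compactly supported probability density $\rho$. Define $\tilde g_C(y)=\int g_C(y+t)\rho(t)\,dt$ and $\tilde h=\tilde g_{C'}-\tilde g_C$. These functions are smooth. Since $g_C$ is integrable under every $N(0,s^2I)$, for every $a>0$ there is a constant $K_a$ with
$$
|\tilde g_C(y)|\le\int|g_C(y+t)|\rho(t)\,dt\le K_ae^{a\|y\|^2}.\tag{5}
$$
By Hölder's inequality, $e^{a\|y\|^2}$ is integrable for small $a$ under any law with marginals in $\mathcal G$. Let $F+t$ denote the marginals shifted by $t$. Fubini's theorem gives
$$
\int\tilde h\,d\nu_F=\int J(F+t)\,\rho(t)\,dt\ge0 .\tag{6}
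$$
The inequality is strict if $S$ is strictly proper and $C\ne C'$.

Call $A$ *minimal* if $C_A\ne C'_A$ and $C_B=C'_B$ for every proper subset $B$ of $A$. Every pair on which the copulas differ is minimal.

**Lemma A.2 (Sign condition).** *If $A$ is minimal, then for all $u\in[0,1]^A$ and $y\in\mathbb R^d$,*
$$
(-1)^{|A|}\,(C_A-C'_A)(u)\;\partial_A\tilde h(y)\ge0 .
$$
*In particular, $\partial_A\tilde h\equiv0$ if $C_A$ and $C'_A$ cross.*

*Proof.* Fix $s>0$. For $0<\sigma\le1$ define
$$
F_i^\sigma=u_iN(y_i,\sigma^2)+(1-u_i)N(y_i+s,\sigma^2)\quad(i\in A),\qquad F_i^\sigma=N(y_i,\sigma^2)\quad(i\notin A).
$$
Realize $C(F^\sigma)$ by $Y_i=(F_i^\sigma)^{-1}(U_i)$ with $U\sim C$. As $\sigma\to0$, almost surely $Y_i\to y_i+s\mathbf 1\{U_i>u_i\}$ for $i\in A$, and $Y_i\to y_i$ otherwise. By Hölder's inequality, $\mathbb Ee^{\|Y\|^2/(4d)}$ is bounded in $\sigma$. Hence $\tilde h(Y)$ is uniformly integrable by (5). The same holds for $C'$.

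The limit of $\nu_{F^\sigma}$ is supported on the points $y+s\mathbf 1_B$ with $B\subseteq A$. Its mass at $y$ is $(C_A-C'_A)(u)$. By minimality, summing out any one coordinate of $A$ gives zero. Its mass at $y+s\mathbf 1_B$ is therefore $(-1)^{|B|}(C_A-C'_A)(u)$. Passing to the limit in (6),
$$
(C_A-C'_A)(u)\sum_{B\subseteq A}(-1)^{|B|}\,\tilde h(y+s\mathbf 1_B)\ge0 .
$$
Divide by $s^{|A|}$ and let $s\to0$. ∎

### A.3 Proof of Theorem 3.2(ii) and (iii)

*Proof of (ii).* Suppose that $C\ne C'$ cross on every minimal set. By Lemma A.2, $\partial_B\tilde h\equiv0$ whenever $B$ contains a minimal set. The fundamental theorem of calculus, applied in each coordinate, gives
$$
\tilde h(y)=\sum_{B\subseteq\{1,\dots,d\}}h_B(y_B),\qquad h_B(y_B)=\int_0^{y_B}\partial_B\tilde h(z_B,0)\,dz_B ,
$$
with $h_\emptyset=\tilde h(0)$. Each $h_B$ is a signed sum of values $\tilde h(y_{B'},0)$ with $B'\subseteq B$. It is therefore integrable under $C(F)$ and $C'(F)$ by (5).

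If $B$ contains a minimal set, then $h_B=0$. Otherwise $C_B=C'_B$, so $\int h_B\,d\nu_F=0$. Hence $\int\tilde h\,d\nu_F=0$, which contradicts the strict form of (6). ∎

*Proof of (iii).* For a pair $e$ and a point $y$, put $\varphi_{e,y}(C)=\partial_e\tilde g_C(y)$. By Lemma A.2, if $C_e(u)>C'_e(u)$ for some $u$, then $\varphi_{e,y}(C')\ge\varphi_{e,y}(C)$. Equivalently,
$$
\varphi_{e,y}(C)>\varphi_{e,y}(C')\quad\Longrightarrow\quad C_e\le C'_e .\tag{7}
$$
For $y\in\mathbb Q^d$ and $q\in\mathbb Q$, define the pointwise supremum
$$
M_{e,y,q}=\sup\{C_e:\ C\in\mathcal C,\ \varphi_{e,y}(C)>q\}
$$
whenever the set is nonempty. This function is 1-Lipschitz in each variable. It lies above $C_e$ if $\varphi_{e,y}(C)>q$, and by (7) it lies below $C_e$ otherwise. So it is a threshold. Let $\mathcal N$ be the countable set of these thresholds.

Let $C\ne C'$. By the strict form of (6), $\tilde h$ is not additive. Hence $\partial_e\tilde h(y)\ne0$ for some pair $e$ and some rational $y$. After exchanging $C$ and $C'$ if necessary, there is a rational $q$ with $\varphi_{e,y}(C)>q>\varphi_{e,y}(C')$. Then $C_e\le M_{e,y,q}\le C'_e$. Both inequalities are strict if neither margin belongs to $\mathcal N$. ∎

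### A.4 Proof of Theorem 3.4

*Proof of (i).* Let the densities of $C$ and $C'$ lie in $[c,1/c]$, where $0<c\le1$. We construct $C''\in\mathcal C_b$ that crosses both on every pair.

Choose an integer $n>\max(d,2/c)$ and put $t=1/n$. Divide $[0,1]^d$ into cubes of side $t$, indexed by $\{1,\dots,n\}^d$. Let $K$ be uniform on the union of the cube $(1,\dots,1)$ and the $n-1$ cubes
$$
\big(2+((k+i)\bmod(n-1))\big)_{i=1}^d,\qquad k=0,\dots,n-2 .
$$
Every coordinate takes every index once, so $K$ is a copula. Each of its bivariate margins gives mass $t$ to $[0,t]^2$ and mass zero to $[1-t,1]^2$.

Put $C''=(1-c/2)K+(c/2)\Pi$, where $\Pi$ is the independence copula. For every pair $e$ we have $C''_e(t,t)\ge t/2>t^2/c$. Moreover, $C''_e$ gives mass $ct^2/2<ct^2$ to $[1-t,1]^2$. Thus $C''_e$ exceeds both $C_e$ and $C'_e$ at $(t,t)$, and it lies below both at $(1-t,1-t)$.

By Lemma A.2, $\partial_e\tilde g_C=\partial_e\tilde g_{C''}=\partial_e\tilde g_{C'}$. This holds for every pair $e$ and every $\rho$, so $h=g_{C'}-g_C$ is additive. By (4), $J(F)=0$, and both divergences vanish. ∎

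*Proof of (ii).* Take two absolutely continuous members $C\neq C'$ and let $F_i^\sigma=N(0,\sigma^2)$ for all $i$. Invariance makes $J(F^\sigma+t)$ equal to one positive constant for all $\sigma$ and $t$. By (6), $\int\tilde h\,d\nu_{F^\sigma}$ equals this constant. But it tends to $\tilde h(0)-\tilde h(0)=0$ as $\sigma\to0$, by the uniform integrability used in Lemma A.2. ∎

## B Construction of a faithful score

We prove Theorem 3.2(i) for $\mathcal F=\mathcal F_{\rm sm}$, which implies it for every subclass.

### B.1 Two functionals and their tangents

Let $w(x)=\frac12e^{-x^4}$ and $v=|w'|+2w^2$. Then $\int w\le1$, $\int w^2\le1$ and $\int|w'|=1$. Write $\|\xi\|_*^2=\int(\xi^2+\xi'^2)$, and recall that $\|\xi\|_\infty\le\|\xi\|_*$.

Let $M:[0,1]^A\to[0,1]$ be 1-Lipschitz in each variable, and put $w_A(x)=\prod_{i\in A}w(x_i)$. Define
$$
m_M(F)=\int_{\mathbb R^A}M(F(x))\,w_A(x)\,dx ,
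$$
$$
E(F)=\sum_{i=1}^d\Big(3+\|F_i-\Phi\|_*^2+\int f_i'^2+\int vf_i^{-4}\Big),\qquad \Psi(F)=d\,E(F)^2 .
$$
These are finite on $\mathcal F_{\rm sm}^d$, because $v$ and $w$ decay faster than any Gaussian.

Fix $F,G\in\mathcal F_{\rm sm}^d$. Put $\xi=G-F$, $F^t=F+t\xi$ and $\|\xi\|_*^2=\sum_i\|\xi_i\|_*^2$. For $\phi\in\{m_M,\Psi\}$, dominated convergence gives
$$
\frac{d}{dt}\phi(F^t)\Big|_{t=0}=\sum_i\int\phi_{F,i}\,d(G_i-F_i)
$$
with bounded functions $\phi_{F,i}$ that do not depend on $G$. For $m_M$ they vanish when $i\notin A$, and otherwise they are
$$
\phi_{F,i}(z)=\int\mathbf 1\{z\le x_i\}\,\partial_iM(F(x))\,w_A(x)\,dx .
$$
Here $M$ is differentiable at $F(x)$ for almost every $x$, by Rademacher's theorem and because each $F_i$ is a diffeomorphism onto $(0,1)$. For $\Psi$, one integration by parts gives
$$
\phi_{F,i}(z)=4d\,E(F)\Big(\int_z^\infty(F_i-\Phi)\,dx+(f_i-\Phi')(z)-f_i''(z)-2v(z)f_i(z)^{-5}\Big).
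$$

Define the tangent
$$
L_\phi(F,y)=\phi(F)+\sum_i\Big(\phi_{F,i}(y_i)-\int\phi_{F,i}\,dF_i\Big).
$$
For every law $Q$ with marginals $G$,
$$
\mathbb E_QL_\phi(F,Y)=\phi(G)-\mathrm{Rem}_\phi,\qquad \mathrm{Rem}_\phi:=\phi(G)-\phi(F)-\frac d{dt}\phi(F^t)\Big|_{t=0}.\tag{8}
$$

**Lemma B.1 (Uniform curvature).** *For all $A$ and $M$ as above,* $\ \mathrm{Rem}_\Psi\ge|\mathrm{Rem}_{m_M}|+\|\xi\|_*^2$.

*Proof.* Assume first that $M$ is smooth. Then
$$
\frac{d^2}{dt^2}m_M(F^t)=\sum_{i,j\in A}\int\partial_i\partial_jM(F^t(x))\,\xi_i(x_i)\,\xi_j(x_j)\,w_A(x)\,dx .
$$
Put $p_j=w/f_j^t$ and $N_j=\|p_j'\|_1+\|p_j\|_2$. We have $\partial_i\partial_jM(F^t(x))=\partial_{x_j}[\partial_iM(F^t(x))]/f_j^t(x_j)$. Integrate by parts in $x_j$ and use $|\partial_iM|\le1$. There are no boundary terms, since $p_j$ vanishes at infinity. In absolute value, the term with $i=j$ is at most
$$
\int|(\xi_j^2p_j)'|\le2N_j\|\xi_j\|_*^2 ,
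$$
and a term with $i\ne j$ is at most
$$
\|\xi_i\|_\infty\int|(\xi_jp_j)'|\le N_j\|\xi_i\|_*\|\xi_j\|_* .
$$

Write $f=f_j^t$. Both $f^{-1}$ and $f^{-2}$ are at most $1+f^{-4}$, and $w|f'|f^{-2}\le f'^2+w^2f^{-4}$. Hence
$$
N_j\le\int\frac{|w'|}f+\int\frac{w|f'|}{f^2}+1+\int\frac{w^2}{f^2}\le3+\int f'^2+\int vf^{-4}\le E(F^t).
$$
It follows that
$$
\Big|\frac{d^2}{dt^2}m_M(F^t)\Big|\le2E(F^t)\Big(\sum_i\|\xi_i\|_*\Big)^2\le2d\,E(F^t)\,\|\xi\|_*^2 .
$$

Every term of $E(F^t)$ is convex in $t$, and the terms $\|F_i^t-\Phi\|_*^2$ together have second derivative $2\|\xi\|_*^2$. Therefore
$$
\frac{d^2}{dt^2}\Psi(F^t)\ge4d\,E(F^t)\,\|\xi\|_*^2 .
$$
The two bounds differ by at least $2\|\xi\|_*^2$. Integrating against $(1-t)\,dt$ proves the lemma for smooth $M$.

In general, extend $M$ to $\mathbb R^A$ by projecting onto the cube, and mollify. The approximations remain 1-Lipschitz in each variable. They converge uniformly, and their partial derivatives converge boundedly almost everywhere. So $\mathrm{Rem}_{m_M}$ converges, and the inequality is preserved. ∎

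### B.2 Proof of Theorem 3.2(i)

*Step 1: countably many thresholds suffice.* For each $A$, choose countably many thresholds whose Lebesgue integrals are dense in the set of integrals of all thresholds on $A$. If $C_A<M<C'_A$, continuity gives $\int C_A<\int M<\int C'_A$. Some chosen threshold $M'$ also has its integral in this open interval. Since $M'$ is comparable with both margins, $C_A<M'<C'_A$. Enumerate the chosen thresholds as $(A_n,M_n)_{n\ge1}$.

*Step 2: the score.* Let $k(z)=\int_z^\infty w$ and $\epsilon_n(C)=\mathbf 1\{C_{A_n}\ge M_n\}$. Define
$$
S\big(C(F),y\big)=\sum_{n\ge1}2^{-n}\epsilon_n(C)\Big(L_{m_{M_n}}(F,y)-\prod_{i\in A_n}k(y_i)\Big)-L_\Psi(F,y).
$$
The brackets are uniformly bounded. The score is thus bounded in $y$ for each prediction, and Assumption 2.1 holds.

Let $Q=C^*(G)$, where $C^*$ is any copula. By Fubini's theorem, $\mathbb E_Q\prod_{i\in A}k(Y_i)=m_{C^*_A}(G)$. Put $\gamma_n=m_{M_n}(G)-m_{C^*_{A_n}}(G)$. By (8),
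$$
S\big(C(F),Q\big)=\sum_n2^{-n}\epsilon_n(C)\gamma_n-\Psi(G)+\Big[\mathrm{Rem}_\Psi-\sum_n2^{-n}\epsilon_n(C)\,\mathrm{Rem}_{m_{M_n}}\Big].\tag{9}
$$

*Step 3: faithfulness.* Only the square bracket in (9) depends on $F$. It vanishes for $F=G$, and by Lemma B.1 it is at least $\|G-F\|_*^2$. So $S$ is strictly faithful.

*Step 4: propriety.* Let $C^*\in\mathcal C$. By (9) and Step 3,
$$
D\big(C(F),C^*(G)\big)\ge\|G-F\|_*^2+\sum_n2^{-n}\big(\epsilon_n(C)-\epsilon_n(C^*)\big)\gamma_n .
$$
If $\epsilon_n(C^*)=1$, then $\gamma_n\le0$. Otherwise $C^*_{A_n}<M_n$, so $\gamma_n\ge0$. Every summand is therefore nonnegative.

If $C\ne C^*$, some $M_n$ separates them. Then $\epsilon_n(C)\ne\epsilon_n(C^*)$. Moreover $\gamma_n\ne0$, because $M_n-C^*_{A_n}$ is continuous, nonzero and of one sign, and each $G_i$ maps onto $(0,1)$. The divergence is thus positive unless $C=C^*$ and $F=G$. ∎

## C Proof of Theorem 3.5

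**Lower bound.** Let $C,C'$ cross and put $\Delta=C-C'$. Choose $u,v\in(0,1)^2$ with $\Delta(u)>0>\Delta(v)$. For $\sigma>0$ define
$$
F_i^0=u_iN(0,\sigma^2)+(1-u_i)N(1,\sigma^2),\qquad F_i^1=v_iN(0,\sigma^2)+(1-v_i)N(1,\sigma^2).
$$
For $j=0,1$, put $\nu_j=C(F^j)-C'(F^j)$ and $h_j=S(C'(F^j),\cdot)-S(C(F^j),\cdot)$.

Fix $\beta\in(0,1)$ below all the ratios $v_i/u_i$ and $(1-v_i)/(1-u_i)$. Then $H_i=(F_i^1-\beta F_i^0)/(1-\beta)$ is a probability law. Apply Lemma A.1 with
$$
P_0=\tfrac12\big(C(F^0)+C'(F^0)\big),\qquad P_1=\beta P_0+(1-\beta)H_1\otimes H_2,\qquad\nu=\tfrac\beta2\nu_0 .
$$
Since $0\le S\le1$, we have $\eta:=\eta(S)\le1$, and the right side of (3) is at most $2/n+2n\eta$. Its infimum over $n$ is at most $6\sqrt\eta$. Using the lemma once for $C$ and once for $C'$ gives
$$
\int h_0\,d\nu_0\le\int h_1\,d\nu_0+\frac{12\sqrt\eta}\beta.\tag{10}
$$

Write $\square h=h(0,0)-h(1,0)-h(0,1)+h(1,1)$ and let $\sigma\to0$. The laws converge weakly as in Lemma A.2, and the functions $h_1$ are uniformly bounded and uniformly Lipschitz. Hence
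$$
\int h_1\,d\nu_0=\Delta(u)\,\square h_1+o(1),\qquad\int h_1\,d\nu_1=\Delta(v)\,\square h_1+o(1).
$$
The second integral is nonnegative by propriety. Since $\Delta(v)<0<\Delta(u)$, the first is at most $o(1)$.

By $\delta$-sensitivity and propriety, the left side of (10) is at least $\delta\int\Delta(F^0(x))^2\,d\kappa$. This tends to $\delta\,\Delta(u)^2\kappa([0,1]^2)$. Therefore
$$
\eta\ge\Big(\frac{\beta\,\Delta(u)^2\,\kappa([0,1]^2)}{12}\Big)^2\delta^2 .
$$

**Upper bound.** Identify laws with their distribution functions and let $\|\cdot\|$ be the norm of $L^2(\kappa)$. For $P=C(F)$ define
$$
S(P,y)=\int\Big[\frac{1-\delta}2\sum_{i=1}^2\big(F_i(x_i)-\mathbf 1\{y_i\le x_i\}\big)^2+\delta\big(P(x)-\mathbf 1\{y\le x\}\big)^2\Big]d\kappa(x).
$$
This score takes values in $[0,1]$ and is uniformly Lipschitz in $y$. Let $Q$ have marginals $G$, and put $a^2=\sum_i\|F_i-G_i\|^2$. Then
$$
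D(P,Q)=\frac{1-\delta}2a^2+\delta\|P-Q\|^2 ,
$$
so $S$ is proper and $\delta$-sensitive. Copulas are 1-Lipschitz in each variable, so $\|C(G)-C(F)\|\le\sqrt2\,a$. Distances between distribution functions are at most one, and hence
$$
S(C(G),Q)-S(C(F),Q)\le2\sqrt2\,\delta a-\frac{a^2}4\le8\delta^2 .\qquad∎
$$

## D Proof of Proposition 3.6

Put $b=\mu-\mu^*$ and $m_i=\mathbb E_Qa_i$. We first show that
$$
0\le m_i-\sigma_i^*\le\sqrt{\pi/2}\,|b_i|,\qquad m_i^2-\sigma_i^{*2}\le3b_i^2 .\tag{11}
$$
Let $c=\sqrt{2/\pi}$ and $\psi(t)=\mathbb E|Z+t|$ for a standard normal $Z$. Then $m_i=\sigma_i^*\psi(|b_i|/\sigma_i^*)/c$. We have $\psi(0)=c$ and, for $t\ge0$,
$$
0\le\psi'(t)=2\Phi(t)-1\le\min(1,ct).
$$
This gives $c\le\psi(t)\le c+t$, which is the first claim. It also gives $\psi(t)\psi'(t)\le(c^2+1)t$, so $\psi(t)^2\le c^2+(1+c^2)t^2$. The second claim follows because $1+\pi/2\le3$.

Next,
$$
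\mathbb E\,r^\top Rr=b^\top Rb+\sum_{i,j}\sigma_i^*\sigma_j^*R_{ij}R^*_{ij},\qquad\mathbb E\|r\|^2=\|b\|^2+\|\sigma^*\|^2 ,
$$
and $\sigma^\top W(2m-\sigma)=m^\top Wm-(\sigma-m)^\top W(\sigma-m)$. Substituting into (2) gives the stated decomposition with
$$
c_Q=\frac7d\|\sigma^*\|^2-\frac1{d^2}\sum_{i,j}\sigma_i^*\sigma_j^*R_{ij}^{*2}
$$
and
$$
\Gamma=\frac{m^\top Wm-\sigma^{*\top}W\sigma^*-(\sigma-m)^\top W(\sigma-m)-2b^\top Rb}{d^2}+\frac{9\|b\|^2+2\|\sigma-m\|^2-2(\|m\|^2-\|\sigma^*\|^2)}{d}.
$$
At $(\mu^*,\sigma^*)$ we have $b=0$ and $m=\sigma=\sigma^*$, so $\Gamma=0$.

In general, $m^\top Wm\ge\sigma^{*\top}W\sigma^*$, because $W$ has nonnegative entries and $m_i\ge\sigma_i^*\ge0$. The entries of $W$ and $R$ have modulus at most one, so both matrices have operator norm at most $d$. Together with (11), this gives
$$
d\,\Gamma\ge(9-2-6)\|b\|^2+(2-1)\|\sigma-m\|^2=\|b\|^2+\|\sigma-m\|^2 .
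$$
Finally, (11) and the Cauchy–Schwarz inequality give
$$
\|\sigma-\sigma^*\|^2\le\big(\|\sigma-m\|+\sqrt{\pi/2}\,\|b\|\big)^2\le(1+\pi/2)\big(\|\sigma-m\|^2+\|b\|^2\big).
$$
Hence $\|b\|^2+\|\sigma-\sigma^*\|^2\le4d\,\Gamma$. ∎
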